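# On the Size of Subgraphs in Training GCNs: A Nearly Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgraph sampling trains a graph convolutional network (GCN) by drawing one small reweighted subgraph and using it in every layer. It is widely regarded as a cure for neighbor explosion. We determine how large the subgraph must be for the gradient of an $L$-layer network to be nearly unbiased when exact node embeddings are available. On weighted undirected graphs of bounded degree, the answer is $\exp(\widetilde\Theta(\sqrt L))$ nodes, whereas layer-wise sampling needs only $L+1$. For the lower bound, we construct a network whose derivative is positive, although every smaller subgraph, under every nonnegative reweighting, reports a nonpositive derivative. For the upper bound, we give a sampler that depends on neither the features nor the network weights. On simple graphs of maximum degree $\Delta$, it replaces the receptive field of size $\Delta^L$ by $\Delta\exp(\widetilde{\mathcal O}(\sqrt L))$ nodes.

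## 1 Introduction

The output of an $L$-layer GCN at one node can depend on exponentially many other nodes, so large-scale training relies on sampling. Node-wise and layer-wise methods draw a fresh sparse matrix for each layer [2–4]. Subgraph methods such as Cluster-GCN [5] and GraphSAINT [6] draw one matrix and use it in all layers. This lets an unmodified architecture run on the sample, at a cost linear in $L$ for a fixed sample size.

Cong, Ramezani and Mahdavi [1] studied the price of sampling. They attribute the residual error of training to noise in the forward pass. Their method SGCN+ uses historical embeddings to remove it, and SGCN++ also stores backward signals to reduce the remaining variance. The schema is proposed for arbitrary samplers. They also observe that GraphSAINT needs much larger batches than layer-wise methods, and leave this for future work.

This raises a basic question: *once the forward pass is exact, how large must a sampled subgraph be for the residual error to be small?* For layer-wise sampling, one node per layer removes the error. For subgraph sampling, the full $L$-hop neighborhood does, and to our knowledge no subexponential upper bound or superpolynomial lower bound was known.

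**Contributions.**

- We prove that $\exp(\Omega(\sqrt L))$ nodes are necessary (Theorem 1). The bound holds for each subgraph separately, so it covers all nonnegative normalizations and all adaptive samplers. Forward history alone therefore cannot remove the residual error of subgraph sampling.
- We show that superpolynomial size is necessary even on the hypercube, when the sampled matrix has row sums at most one (Theorem 2).
- We construct a sampler of size $\Delta^{\widetilde{\mathcal O}(\sqrt L)}$ for every weighted undirected graph (Theorem 3), so the exponent $1/2$ is exact. On regular graphs its size is $\exp(\widetilde{\mathcal O}(\sqrt L))$, whatever the degree.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the lower bounds, Section 5 presents the sampler, and Section 6 concludes. The three theorems are proved in Appendices A–C.

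## 2 Related works

**Subgraph sampling.** GraphSAINT [6] chooses edge weights that make a single aggregation unbiased, and its analysis treats the layers separately. VRGCN [7], SGCN+ [1] and GNNAutoScale [8] use stored embeddings. LMC [9] also stores backward signals, and proves convergence with subgraph batches. We ask what can be achieved without that second store.

**Theoretical analysis.** Sato et al. [10] approximate embeddings and gradients with a number of neighbor samples that is independent of the graph size but exponential in depth. Alimohammadi et al. [11] justify training on small subgraphs through local graph limits. Neither determines how the subgraph size must grow with depth.

**Subgraph sampling and random walks.** Our problem amounts to approximating a random walk by a mixture of small time-homogeneous Markov chains. Exact mixtures, without a size constraint, go back to Diaconis and Freedman [12]. We borrow the following ideas:

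- Our hard instance is the critically biased walk on a tree [13].
- Finding cut times through permanent drops of the return probability is due to Benjamini, Gurel-Gurevich and Schramm [14] and to Halberstam and Hutchcroft [15]. Lemma 5(a) is a finite-time estimate in their spirit.
- Lemma 5(b) is a variant of the Varopoulos–Carne bound [16].

## 3 Problem formulation

Consider a finite undirected graph with positive symmetric edge weights $c(u,v)$. Loops are allowed. Put $\pi(u)=\sum_vc(u,v)>0$ and $P(u,v)=c(u,v)/\pi(u)$. Let $\Delta\ge2$ bound the number of other nodes adjacent to a node, and let $\kappa=\max\pi/\min\pi$. Simple graphs have $\kappa\le\Delta$, and regular graphs have $\kappa=1$.

The network and its loss are
$$
H^{(0)}=X,\qquad Z^{(\ell)}=PH^{(\ell-1)}W^{(\ell)}+XV^{(\ell)},\qquad H^{(\ell)}=\sigma(Z^{(\ell)}),
$$
$$
\mathcal L(\theta)=\sum_v\mu(v)\,\mathrm{Loss}_v(h^{(L)}_v).
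$$
Here $\mu$ is a distribution on the nodes. The weight matrices are affine functions of $\theta$, so they may be free, shared or frozen. The plain GCN has no skip connections, that is, $V^{(\ell)}=0$.

A **sample** is a nonnegative vector $w$ of loss weights together with a nonnegative matrix $A$ that vanishes wherever $P$ does. Its **size** is the number of nodes on which the pair is supported. The matrix $A$ need not be symmetric or normalized. It is *substochastic* if its row sums are at most one.

We grant the method the exact $H^{(\ell)}$ and $Z^{(\ell)}$, as in SGCN+ with perfectly fresh history. Backpropagation runs on the sample. Row $v$ of $D^{(L+1)}$ is $w(v)\nabla\mathrm{Loss}_v(h_v^{(L)})$, and
$$
E^{(\ell)}=D^{(\ell+1)}\circ\sigma'(Z^{(\ell)}),\qquad D^{(\ell)}=A^\top E^{(\ell)}W^{(\ell)\top}.
$$
The estimates for $W^{(\ell)}$ and $V^{(\ell)}$ are $(AH^{(\ell-1)})^\top E^{(\ell)}$ and $X^\top E^{(\ell)}$. Write $g(w,A)$ for the resulting gradient in $\theta$, so that $g(\mu,P)=\nabla\mathcal L$.

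For a path $\omega=(v_0,\dots,v_t)$, which may repeat nodes, put $|\omega|=t$ and $A(\omega)=\prod_iA(v_{i-1},v_i)$. The weight of a set of paths is the sum of their weights. Expanding the recursion gives
$$
g(w,A)=\sum_{|\omega|\le L}w(v_0)A(\omega)\,\varphi(\omega),\tag{1}
$$
where $\varphi$ depends on the network but not on the sample. We measure errors against the scale
$$
\Gamma=\max_{|\omega|\le L}\|\Phi(\omega)\|,\qquad \Phi(\omega)=\sum_{t\le|\omega|}\varphi(v_0,\dots,v_t).
$$

This is the scale of the simplest layer-wise sampler. Draw one $L$-step walk from $\mu$, and use its $t$-th edge in layer $L-t+1$. The resulting estimate is $\Phi(\omega)$. It uses at most $L+1$ nodes, is exactly unbiased, and has norm at most $\Gamma$.

**Lemma 1.** *Let a sampler output $w=\delta_o$ and a substochastic $A$. Run the chain $A$ from $o$ until it is killed or has made $L$ steps. Suppose that the law of this path, averaged over the sample, is within total variation distance $\varepsilon/2$ of the $L$-step $P$-walk from $\mu$. Then $\|g\|\le\Gamma$ and $\|\mathbb Eg-\nabla\mathcal L\|\le\varepsilon\Gamma$.*

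*Proof.* By (1), $g$ is the mean of $\Phi$ under the chain $A$, and $\nabla\mathcal L$ is its mean under the true walk. ∎

Throughout, $C$ and $c_0$ denote positive absolute constants.

## 4 Lower bounds for subgraph sampling

*Can a good choice of nodes and edge weights make a small subgraph nearly unbiased?* In this section, $\sigma$ is any activation with $\sigma(z)=\max\{z,0\}$ for $|z|\ge1$. This includes ReLU and smoothed versions of it.

**Theorem 1 (Small subgraphs lose the sign).** *For all large $L$, there are a graph and a network of depth $L$ and width $\mathrm{poly}(L)$, with one trainable scalar $\theta\in[-1,1]$, such that at every $\theta$ we have $\Gamma\le1$ and*
$$
\mathcal L'(\theta)\ge\tfrac14,\qquad\text{but}\qquad g(w,A)\le0\ \text{ for every sample of size at most }e^{c_0\sqrt L}.
$$
*The graph can be a weighted binary tree with loops, in which case the network can be a plain GCN. Alternatively, the graph can be simple and unweighted.*

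The proof is in Appendix A. Started at $\theta=0$, projected SGD with such samples stays at least $1/4$ above the optimum forever. This holds for any step sizes, even if the sampler knows the entire instance. The graph has $N=e^{\mathcal O(\sqrt L)}$ nodes, so $N^{\Omega(1)}$ nodes are already needed at depth $\mathcal O(\log^2N)$.

The idea is that a walk on the tree can reach a deep leaf even though, along the route to that leaf, it prefers moving toward the root. This is likely only when exponentially many routes are available.

**Remark 1 (The two kinds of history).** The analysis in [1] computes the mean gradient by replacing each sampled matrix of the backward pass with the full matrix. That step is not valid when all layers share one sample, and Theorem 1 shows that no nonnegative normalization repairs it.

If the exact backward signals $E^{(\ell)}$ are also stored, the gradient is a sum of local terms, and small unbiased batches exist [9, Theorem 1]. For subgraph sampling, backward history thus removes a *bias* that forward history cannot. The two-layer experiments of [1] point the same way. On PPI-Large, GraphSAINT scores 38.68 alone, 41.40 with SGCN+, and 79.71 with SGCN++.

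The graphs in Theorem 1 have very unequal values of $\pi$. Superpolynomial growth does not depend on this.

**Theorem 2 (Regular graphs).** *The conclusion of Theorem 1 holds on a hypercube of dimension at most $L$, for substochastic samples of size at most $\exp(c_0L^{1/41})$, with no bound on the width.*

The proof is in Appendix B. We have not optimized the exponent.

## 5 CutSampler: a matching upper bound

*Must a subgraph sampler pay for the whole receptive field?* Our sampler splits the graph into blocks joined by one-way edges, placed where a random walk happens never to turn back.

Set $T=8L/\varepsilon$ and $Q=(1-1/T)P$. The *killed walk* is the chain $Q$. For a base node $x$, define the **level** of a node $y$ in its component by
$$
\rho_x(y)=-\log F_x(y),\qquad F_x(y)=\Pr(\text{the killed walk from }y\text{ visits }x).
$$
A **slab** is an interval between consecutive values of $\rho_x$. Given a path from $x$, the **charge** of a slab is its width times the number of steps that cross it. A slab crossed exactly once is a **cut**. A cut together with the step that crosses it is a **gate**.

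---

**Algorithm 1: CutSampler**

Set $r=C_1\varepsilon^{-1}\sqrt T\log^{5/2}T$ for a large constant $C_1$, and $R_0=3r\log T$.

1. Draw $o\sim\mu$. Let $x=o$, and let $U$ be its component.
2. *(One stage.)* Draw a killed walk from $x$ conditioned to stay in $U$, and an independent exponential budget of mean $r$. Pay the charges of the slabs of $\rho_x$ from the bottom up.
   - If the budget suffices, record $U$ as the last block, with base $x$, and go to Step 3.
   - Otherwise, find the highest cut at or below the slab where the budget ran out. If there is none, redraw the stage.
   - Let this cut have lower end $a$ and step $u\to v$. Record its gate and the block $U\cap\{\rho_x\le a\}$, with base $x$. Remove the block from $U$, set $x=v$, and begin a new stage.
3. Inside each block with base $x$, put $K(u,v)=Q(u,v)e^{-|\rho_x(u)-\rho_x(v)|/r}$. Put $K=1$ on the recorded gate steps and $K=0$ elsewhere. Let $h=\sum_{t\ge0}K^t\mathbf 1_{\text{last block}}$, and let $A^\circ(u,v)=K(u,v)h(v)/h(u)$ on $\{h>0\}$.
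4. Let $S^*$ consist of the nodes $y$ with $\rho_x(y)\le R_0$ and $\mathrm{dist}(x,y)\le R_0$ for one of the first $L+1$ bases $x$. Output $w=\delta_o$ and the restriction $A$ of $A^\circ$ to $S^*$.

---

**Theorem 3 (Guarantee of CutSampler).** *For every weighted undirected graph, $L\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 outputs a substochastic sample of size at most*
$$
\min\{\Delta^R,\ \kappa e^R\},\qquad R=C\varepsilon^{-3/2}\sqrt L\,\log^{7/2}(2L/\varepsilon),
$$
*and satisfies the hypothesis of Lemma 1. Hence $\|g\|\le\Gamma$ and $\|\mathbb Eg-\nabla\mathcal L\|\le\varepsilon\Gamma$ for every network of depth $L$ on the graph.*

The proof is in Appendix C. It shows that the distortions caused by the gates add in squares. Their total relative entropy is $\widetilde{\mathcal O}(T/r^2)$, which is the source of the square root.

**Corollary 1 (The size of subgraph sampling).** *Fix $\Delta\ge3$ and $\varepsilon\in(0,1/4)$. Let $B(L)$ be the least size for which every weighted graph with degree bound $\Delta$ has a sampler of bias at most $\varepsilon\Gamma$ for all networks of depth $L$. Then*
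$$
\Omega(\sqrt L)\le\log B(L)\le\mathcal O(\sqrt L\log^{7/2}L).
$$

This follows at once from Theorems 1 and 3.

**Corollary 2 (Convergence).** *Suppose that $\mathcal L$ is $L_F$-smooth and bounded below by $\mathcal L^\star$, and that $\Gamma$ bounds the scale at every iterate. Then $J$ steps of SGD with CutSampler, exact embeddings and step size $\eta=J^{-1/2}$ give*
$$
\frac1J\sum_{j=1}^J\mathbb E\|\nabla\mathcal L(\theta_j)\|^2\le\frac{2(\mathcal L(\theta_1)-\mathcal L^\star)+L_F\Gamma^2}{\sqrt J}+\varepsilon^2\Gamma^2 .
$$

*Proof.* By smoothness, each step changes the expected loss by at most $-\frac\eta2\mathbb E\|\nabla\mathcal L\|^2+\frac\eta2\varepsilon^2\Gamma^2+\frac{\eta^2}2L_F\Gamma^2$. Sum over the steps. ∎

**Cost of sampling.** Theorem 3 bounds the size of a sample, not the time needed to draw it. Algorithm 1 solves linear systems on the whole graph. Since it ignores features and network weights, samples can be prepared before training.

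## 6 Conclusion

Sharing one sampled matrix across layers raises the worst-case batch size from $L+1$ to $\exp(\widetilde\Theta(\sqrt L))$ on weighted graphs of bounded degree. Layer-dependent matrices or stored backward signals avoid this cost. Our results are asymptotic and concern nonnegative weights on existing edges. The exact growth rate on unweighted graphs of small degree remains open, as does a fast local implementation of CutSampler.

## Appendix A. Proof of Theorem 1

### A.1 Networks that run automata

Give each node a label. Consider a finite automaton with initial state $q_0$. On reading label $a$ in state $q$, it pays $p(q,a)$ and moves to state $\delta(q,a)$. For a path $\omega$ from a fixed node $o$, let $f(\omega)$ be the payment made on reading its last node.

**Lemma 2.** *Suppose that, from any state and along any label sequence, the absolute payments total at most $3/2$. Suppose also that $f(\omega)=0$ for $|\omega|\ge L$. Then there is a network of width $\#\text{states}\times\#\text{labels}$ such that, for all $|\theta|\le1$, $\varphi=f$ on paths from $o$ and $\varphi=0$ on all other paths.*

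*Proof.* Use one-hot labels as features, and index the channels by pairs $(q,a)$. Put $G^{(0)}\equiv3$ and $G^{(\ell)}(v,q)=\sum_aH^{(\ell)}(v,(q,a))$. Choose the weights so that
$$
Z^{(\ell)}(v,(q,a))=\sum_uP(v,u)\,G^{(\ell-1)}(u,\delta(q,a))+\theta\,p(q,a)-6\cdot\mathbf 1\{a\ne\mathrm{label}(v)\}.
$$
By induction, the first two terms sum to $3$ plus $\theta$ times an expected total payment, so their sum lies in $[3/2,9/2]$. Thus $Z\ge3/2$ in channels with the correct label, and $Z\le-3/2$ in the others.

Take $\mu=\delta_o$, $\mathrm{Loss}_o=G^{(L)}(o,q_0)$, and zero loss elsewhere. The factors $\sigma'(Z)$ select the correct labels. Backpropagation along a path therefore follows the automaton and collects its payments. ∎

### A.2 Supporting lemmas

Take the complete binary tree of depth $n$ with root $o$. Give the edges between depths $i$ and $i+1$ weight $2^{n-1-i}$, and call the resulting walk $P_0$. From an interior node, it moves to the parent with probability $1/2$ and to each child with probability $1/4$. Tree paths below are allowed to stay in place.

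Let $m=30n^2$. Consider a path from $o$ that first reaches depth $n$ at a leaf $z$ and ends at its next visit to $o$. Let $o=v_0,\dots,v_n=z$ be the route to $z$. For $1\le i<n$, let $N_i$ count the steps $v_i\to v_{i+1}$ made after the first visit to $z$ and before the next visit to $v_{i-1}$.

Let $\mathcal E_z$ be the set of such paths with length at most $m$ and $\sum_iN_i\le\frac35(n-1)$. Put
$$
\mathcal E=\bigcup_z\mathcal E_z,\qquad\beta=m^{1/5}(0.96)^{n-1}.
$$
No path in $\mathcal E$ is a prefix of another. We assume that $n$ is large, so that $\beta\le1$.

**Lemma 3.** *(a) The walk $P_0$, with holding probability $1/2$ or $2/3$ added, gives $\mathcal E$ weight at least $3/4$.*

*(b) Let $\widehat A$ be an irreducible stochastic matrix on a subtree containing $o$, supported on edges and loops. Then $\widehat A(\mathcal E_z)\le\beta$ for every $z$.*

*Proof.* Consider a chain as in (b) whose subtree contains $z$, and put $r_i=\widehat A(v_i,v_{i+1})/\widehat A(v_i,v_{i-1})$. Condition on the path up to the first visit to $z$. By the strong Markov property, the $N_i$ are independent geometric variables on $\{0,1,\dots\}$ with means $r_i$.

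(a) Here $r_i=1/2$, so the condition on $\sum_iN_i$ holds with probability $1-o(1)$. The depth performs a lazy reflecting simple random walk, so the round trip has expected length at most $6n^2$. Its length exceeds $m$ with probability at most $1/5$.

(b) A chain on a tree is reversible. If $\hat\pi$ is its stationary law, then $\widehat A^t(o,y)\le\hat\pi(y)/\hat\pi(o)$. The probability of reaching $z$ within $m$ steps is therefore at most
$$
m\,\frac{\hat\pi(v_{n-1})}{\hat\pi(o)}\,\widehat A(v_{n-1},z)\le m\prod_{i=1}^{n-1}r_i .
$$
Being a probability, it is also at most the fifth root of this bound. Since $\mathbb E(3/4)^{N_i}=1/(1+r_i/4)$, Markov's inequality gives
$$
\widehat A(\mathcal E_z)\le m^{1/5}\prod_{i=1}^{n-1}\left[\Big(\frac43\Big)^{3/5}\frac{r_i^{1/5}}{1+r_i/4}\right].
$$
By AM–GM, $r_i^{1/5}\le(4+r_i)/5$. Each factor is thus at most $\frac45(\frac43)^{3/5}<0.96$. ∎

The next lemma removes the normalization.

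**Lemma 4.** *Let $A\ge0$ be supported on the edges and loops of at most $B$ tree nodes, and put $\Sigma=\sum_{t=0}^{2m}A^t(o,o)\ge1$. Then $A(\mathcal E)\le2B^{3/2}\beta^{1/2}\,\Sigma$.*

*Proof.* Let $q(v)$ be the weight of the paths of $\mathcal E$ that visit $v$. Inserting a closed path of length $m$ at the first visit to $v$ is an injective operation. It produces closed paths at $o$ of length at most $2m$. Hence
$$
q(v)\,A^m(v,v)\le\Sigma .
$$
Put $\tau=\Sigma\sqrt{B\beta}$ and $S'=\{v:q(v)\ge\tau\}$. The paths of $\mathcal E$ that are not contained in $S'$ weigh at most $B\tau$ in total.

If no path of positive weight remains, we are done. Otherwise, restrict $A$ to $S'$, delete the edges that are positive in only one direction, and keep the component of $o$. A closed path in a tree uses each of its edges in both directions, so no remaining path is lost.

The resulting matrix $A'$ is irreducible. Since it lives on a tree, it is diagonally similar to a symmetric matrix. As $m$ is even, its Perron root $\lambda$ satisfies
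$$
\lambda^m\le\operatorname{tr}(A')^m\le B\Sigma/\tau=\sqrt{B/\beta}.
$$
Let $h$ be its right Perron vector. Then $\widehat A(u,v)=A'(u,v)h(v)/(\lambda h(u))$ is stochastic, and each remaining path satisfies
$$
A(\omega)=\lambda^{|\omega|}\widehat A(\omega)\le\sqrt{B/\beta}\;\widehat A(\omega).
$$
At most $B$ leaves occur. Lemma 3(b) now gives $A(\mathcal E)\le B\tau+\sqrt{B/\beta}\cdot B\beta$, which implies the claim. ∎

### A.3 Remaining steps toward Theorem 1

Take $n=\lfloor\sqrt{(L-1)/120}\rfloor$, so that $4m<L$. For tree paths from $o$, define
$$
f(\omega)=\mathbf 1\{\omega\in\mathcal E\}-\frac{\mathbf 1\{|\omega|\le2m,\ \omega\text{ ends at }o\}}{4m+2}.
$$
Sums of $f$ over the prefixes of a path lie in $[-1/2,1]$.

Label each node by its depth and by whether it is a left or right child. An automaton with $\mathrm{poly}(n)$ states computes $f$. It stores:

- a clock, the previous label, and the phase (descending, returning or finished);
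- the least depth $i$ visited since reaching $z$, and the labels of $v_i$ and $v_{i+1}$;
- the running value of $\sum_iN_i$.

The clock and the phase keep the total absolute payment below or at $3/2$. Lemma 2 therefore gives a network with $\varphi=f$ and $\Gamma\le1$.

**Weighted tree.** Add loops so that $P=(2I+P_0)/3$. By Lemma 3(a), $\mathcal L'\ge3/4-1/2$. By (1) and Lemma 4, a sample of size at most $B$ has
$$
g(w,A)\le w(o)\,\Sigma\left(2B^{3/2}\beta^{1/2}-\frac1{4m+2}\right).
$$
This is nonpositive when $B\le e^{n/100}$ and $n$ is large.

**Removing the skip connections.** This $P$ is invertible. Let $X$ be the one-hot label matrix. Use as input a constant channel equal to $2$ and the blocks $P^{-j}X+b$ for $1\le j\le L$, where the scalar $b$ is added to every entry. Let every layer propagate these channels with identity weights. For $b$ large enough, depending on $L$, the activation acts on them as the identity.

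In layer $\ell$, the aggregated $\ell$-th block equals $X+b$ and supplies the label term. The constant channel supplies the constants and $\theta\,p(q,a)$. The only change in $g$ is that each path is multiplied by the row sum of $A$ at its endpoint. Every path with $f\ne0$ ends at $o$, so $g$ remains nonpositive. The bounds on $\mathcal L'$ and $\Gamma$ are unchanged.

**Simple graph.** Start again from the tree without loops, and replace each edge of weight $c$ by $c$ parallel paths of length two. Observed at even times, the walk on this simple graph is $(I+P_0)/2$. Give the midpoints a new label, which the automaton skips.

Summing (1) over the midpoints replaces $A$ by the restriction of $A^2$ to the tree nodes. This matrix satisfies the hypothesis of Lemma 4, so the same bounds on $\mathcal L'$ and $g$ follow. ∎

## Appendix B. Proof of Theorem 2

Let $m$ be a large even integer and $k=m^2$, and work on $\{0,1\}^k$. Let $(Y_t)$ be a substochastic chain on a set $S$ with $|S|\le\frac1{10}\binom m{m/2}$. After killing, it stays in a cemetery state.

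For a word $s$ over $[k]$, let $a(x;s)$ be the probability that the chain from $x$ begins by flipping the coordinates in $s$, in order. Let $\mathcal W$ be the set of closed words $ijij$ and $jiij$ with $i\ne j$, and put
$$
\psi(x)=\sum_{s\in\mathcal W}\big(k^4a(x;s)-1\big)^2 .
$$

**Small $\psi$ makes flips exchangeable.** The numbers $a(x;ijij)$ and $a(x;jiij)$ equal $a(x;ij)$ and $a(x;ji)$ times a common factor. Both lie in $k^{-4}[1-\sqrt{\psi(x)},\,1+\sqrt{\psi(x)}]$. Hence
$$
|a(x;ij)-a(x;ji)|\le\sqrt{\psi(x)}\,\big(a(x;ij)+a(x;ji)\big),
$$
the case $\psi(x)\ge1$ being trivial.

Regard $a(x;\cdot)$ as a measure on words of length $m$. Swapping positions $t+1$ and $t+2$ changes it by at most $2\mathbb E_x\sqrt{\psi(Y_t)}$ in $\ell_1$. Bubble sort realizes any permutation using each adjacent swap at most $m$ times. The measure is therefore within $2m\sum_{t<m}\mathbb E_x\sqrt{\psi(Y_t)}$ of its symmetrization.

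A uniformly random reordering of $m$ distinct flips has its midpoint uniform on $\binom m{m/2}$ nodes. That midpoint lies in $S$ with probability at most $1/10$, whereas the midpoint of an actual trajectory always does. Using $2m\sqrt\psi\le\frac1{10m}+10m^3\psi$, we obtain
$$
\Pr\nolimits_x(\text{the chain starts with }m\text{ distinct flips})\le\frac15+10m^3\sum_{t<m}\mathbb E_x\psi(Y_t).\tag{2}
$$

**The test.** Let $I_t(s)$ indicate that the flips after time $t$ begin with the word $s$. The words in $\mathcal W$ are closed, so
$$
\Psi_t=\sum_{s\in\mathcal W}\big(k^8I_t(ss)-2k^4I_t(s)+1\big)
$$
has conditional mean $\psi(Y_t)$. On a block of $m+8$ steps, compute
$$
\mathbf 1\{\text{the block starts with }m\text{ distinct flips}\}-10m^3\sum_{t<m}\Psi_t .
$$
This statistic is $\mathcal O(m^{20})$ in absolute value. By (2), its mean given the earlier blocks is at most $1/5$. For the true walk, $\psi=0$ and the mean is at least $1-m^2/(2k)=1/2$.

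Let $\mathcal E$ be the event that $Cm^{40}$ blocks are completed with average statistic at least $0.35$. By Chebyshev's inequality for martingales, $\mathcal E$ has probability at least $0.9$ for the true walk and at most $0.1$ for the small chain.

Apply Lemma 2 with node identities as labels and $f=\mathbf 1_{\mathcal E}-\frac12\mathbf 1\{|\omega|=0\}$. Then $\Gamma\le1$, $\mathcal L'\ge0.4$ and $g\le0$. Taking $m=\Theta(L^{1/41})$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 Notation

Fix $o$ and work in its component. Let $G=\sum_tQ^t$. The Markov property and reversibility give
$$
QF_x\le F_x,\qquad\sum_y\pi(y)F_x(y)\le\sum_y\pi(y)G(y,x)=T\pi(x).\tag{3}
$$
For a path from $x$, let $\mathrm{var}_x$ be the sum of the absolute increments of $\rho_x$. It equals the total charge of all slabs.

A **gap** is a maximal run of consecutive slabs that are each crossed at least twice. Its **cost** is its total charge. Its **duration** is the number of steps with both ends in the closed interval of levels that it spans. The path starts at the lowest level, so every slab below its maximum level is a cut or lies in a gap.

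### C.2 Supporting lemmas

**Lemma 5.** *Let $Y_0,\dots,Y_\zeta$ be the killed walk from $o$. There is a random variable $\Lambda$ with $\mathbb E\Lambda^5\le C\log^5T$ and $\Pr(\Lambda>C\log T)\le1/T$ such that $\zeta\le\Lambda T$ and, for every $s\le\zeta$ and $x=Y_s$:*

*(a) every gap of $Y_{s:\zeta}$ of duration $\tau$ has cost at most $C\Lambda^2\sqrt\tau$;*

*(b) $\mathrm{dist}(x,Y_t)\le\frac12\mathrm{var}_x(Y_{s:t})+2\Lambda\sqrt T$ for all $s\le t\le\zeta$.*

*Proof.* Fix $\lambda\ge\log(1+4T)$, which is greater than $2$. We show that the conclusions hold with $\Lambda=\lambda$, except with probability $C(\lambda T)^3e^{-\lambda}$. The least such integer $\lambda$ for which they hold then has the required tail and moment.

First, $\Pr(\zeta>\lambda T)\le e^{-\lambda}$. Each of the three estimates below is stated for fixed times $s\le s'\le t\le\lambda T$ at which the walk is alive, and we take a union bound over these times. Write $F=F_x$, $\rho=\rho_x$ and $\delta_i=\rho(Y_i)-\rho(Y_{i-1})$.

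**Step 1: fluctuations of the level.** By (3),
$$
\sum_vQ(u,v)\,\tfrac12\big(1+F(v)/F(u)\big)\le1 .
$$
Also, $\frac12(1+e^{-\delta})=e^{-\delta/2}\cosh(\delta/2)$. Markov's inequality for the product of these factors shows that, except with probability $e^{-\lambda}$,
$$
\sum_{s'<i\le t}\log\cosh(\delta_i/2)\le\tfrac12\big(\rho(Y_t)-\rho(Y_{s'})\big)+\lambda.\tag{4}
$$
In particular, the level never falls more than $2\lambda$ below an earlier value.

**Step 2: a cut appears soon.** Run successive trials from time $s'$. Let $a_j$ be the highest level reached since time $s$ when trial $j$ begins. The trial *fails* if the walk rises above $a_j$ and later returns to a level at most $a_j$. The next trial begins at that return. If a trial does not fail, then either the walk never exceeds $a_j$ or the slab just above $a_j$ is a cut.

Condition on the past at the start of a trial. Let $p$ be the probability that it does not fail. For $y>0$, let $p_y$ be the probability of reaching level at least $a_j+y$ during the trial.

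The process $F(Y_i)$, set to zero after killing, is a supermartingale. So a return from level at least $a_j+y$ to level at most $a_j$ has probability at most $e^{-y}$. Hence $p\ge p_y(1-e^{-y})$, and
$$
\Pr(\text{fail},\ a_{j+1}-a_j\ge y)\le p_ye^{-y}\le\frac p{e^y-1}.
$$
Integrate this tail bound over $y\ge1/T$, and use the bound $1$ for smaller $y$. Since $\lambda\ge2$,
$$
\mathbb E\big[e^{(a_{j+1}-a_j)/\lambda};\ \text{fail}\big]\le(1-p)+\big(e^{1/(\lambda T)}-1\big)+\frac p\lambda\int_{1/T}^\infty\frac{dy}{2\sinh(y/2)}\le e^{1/(\lambda T)}.
$$
The last inequality holds because the integral equals $\log\coth\frac1{4T}\le\log(1+4T)\le\lambda$.

Thus $\exp\big((a_{j+1}-a_1-j/T)/\lambda\big)\,\mathbf 1\{\text{the first }j\text{ trials fail}\}$ is a supermartingale. Except with probability $e^{-\lambda}$, it never exceeds $e^\lambda$. At most $\lambda T$ trials fail, so the first trial that does not fail has
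$$
a_j\le a_1+\lambda+\lambda^2.\tag{5}
$$

**Step 3: distance.** Put $d=\mathrm{dist}(x,\cdot)$, $\vartheta=T^{-1/2}$ and $\nu=\pi F$. Define
$$
M(u,v)=Q(u,v)\exp\Big(\vartheta\big(d(v)-d(u)\big)-\tfrac\vartheta2|\rho(v)-\rho(u)|\Big).
$$
Hoeffding's lemma gives $qe^y+(1-q)e^{-y}\le e^{(2q-1)y+y^2/2}$. Apply it with $q=F(u)/(F(u)+F(v))$ and $y=\vartheta(d(v)-d(u))$. Here $|y|\le\vartheta$, and
$$
|2q-1|=\tanh\big(|\rho(v)-\rho(u)|/2\big)\le|\rho(v)-\rho(u)|/2 .
$$
By reversibility, we get
$$
\nu(u)M(u,v)+\nu(v)M(v,u)\le e^{\vartheta^2/2}\,\pi(u)Q(u,v)\big(F(u)+F(v)\big).
$$
The right side is symmetric in $u$ and $v$. By (3), its sum over $v$ is at most $2e^{\vartheta^2/2}\nu(u)$. Therefore $|\langle f,Mf\rangle_\nu|\le e^{\vartheta^2/2}\|f\|_\nu^2$ for every complex function $f$.

We now use Berger's power inequality [17]: the numerical radius $\mathrm{nr}(M)=\sup_{\|f\|=1}|\langle f,Mf\rangle|$ satisfies $\mathrm{nr}(M^j)\le\mathrm{nr}(M)^j$. Since the operator norm is at most twice the numerical radius, $\|M^j\|_\nu\le2e^{j\vartheta^2/2}$. By (3), the total mass of $\nu$ is at most $T\nu(x)$, so
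$$
(M^j\mathbf 1)(x)\le2\sqrt T\,e^{j/(2T)}.
$$
For $j=t-s$, the left side is the conditional mean of $\exp\big(\vartheta(d(Y_t)-\frac12\mathrm{var}_x(Y_{s:t}))\big)\mathbf 1\{t\le\zeta\}$. By Markov's inequality, (b) fails at $(s,t)$ with probability at most $2\sqrt Te^{-\lambda}$.

**Step 4: deduction of (a).** Let a gap span the levels $[b,b']$, and let $s'$ be the first time after $s$ with level above $b$. The lowest slab of the gap is crossed again, so $\rho(Y_{s'})\le b+2\lambda$ by (4). Applying (5) from time $s'$ gives
$$
b'-b\le3\lambda+\lambda^2\le4\lambda^2 .
$$

Any slab adjacent to the gap is crossed at most once. The steps that cross slabs of the gap therefore consist of at most one entering step, at most one leaving step, and steps from one stretch of $\tau\ge1$ consecutive steps inside $[b,b']$.

On this stretch, (4) gives $\sum\log\cosh(\delta_i/2)\le3\lambda^2$. Since $\min\{\delta^2,|\delta|\}\le C\log\cosh(\delta/2)$, Cauchy–Schwarz gives $\sum|\delta_i|\le C(\lambda^2+\lambda\sqrt\tau)$. The two other steps add at most $8\lambda^2$ to the cost. ∎

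In each stage of Algorithm 1, *keep* the part of the accepted walk that precedes the recorded gate step. In the last stage, keep the whole walk. Joining these pieces by the gate steps gives a path $\widetilde Y$ from $o$.

**Lemma 6.** *(a) The matrix $A^\circ$ is substochastic. Given the recorded gates, $\widetilde Y$ is distributed as the trajectory of the chain $A^\circ$ from $o$.*

*(b) The law of $\widetilde Y$ is within total variation distance $\varepsilon/8$ of that of the killed walk from $o$.*

*Proof.* Let $\nu_{U,x}$ be the law of the killed walk from $x$ conditioned to stay in $U$. It is proportional to $Q(\omega)$ on paths in $U$.

Consider a possible gate $\chi$ with lower end $a$ and step $u\to v$, and let $S=U\cap\{\rho_x\le a\}$. A path has this gate exactly when it consists of a path $\omega'$ from $x$ to $u$ in $S$, followed by a path $\omega''$ from $v$ in $U\setminus S$. Hence
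$$
\text{given that }\chi\text{ is a gate, }\omega''\text{ is independent of }\omega'\text{ and has law }\nu_{U\setminus S,\,v}.\tag{6}
$$

(a) The charges below $\chi$ total $\mathrm{var}_x(\omega')+a-\rho_x(u)$. All other charges, and the cuts above $\chi$, depend only on $\chi$ and $\omega''$. The budget is memoryless. So the probability of recording $\chi$ and keeping $\omega'$ is $Q(\omega')e^{-\mathrm{var}_x(\omega')/r}$ times a factor that does not depend on $\omega'$. The same form holds in the last stage.

The blocks are disjoint. Given the gates, the law of $\widetilde Y$ is therefore proportional to $K(\omega)\mathbf 1\{\omega\text{ ends in the last block}\}$.

The matrix $K$ is block triangular, and its diagonal blocks have row sums below one, so $h$ is finite. Since $h=Kh+\mathbf 1_{\text{last block}}$, the matrix $A^\circ$ is substochastic, with killing probabilities $\mathbf 1_{\text{last block}}/h$. Its trajectory probabilities telescope to the law just described.

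(b) We describe both laws by the same sequential exploration.

*The true walk.* Under $\nu_{U,x}$, let $\chi_0$ denote the start, and let $\chi_1,\chi_2,\dots$ be the gates in increasing order of level. Consecutive gates may share a step. A *move* from $\chi_i$ reveals the next gate and the path up to it. If there is no further gate, it reveals the rest of the path.

Let $\xi$ be the cost of the gap passed in the move, or zero if there is none. By (6), the conditional law of a move depends only on $(U,x,\chi_i)$. Let $z(\chi_i)=\mathbb Ee^{-\xi/r}$ under that law.

On arriving at a gate $\chi$ whose slab has width $|\chi|$, *restart* with probability $1-e^{-|\chi|/r}z(\chi)$. Restarting means exploring the remainder of the path afresh, with $(U\setminus S,v)$ in place of $(U,x)$. By (6), this does not change the law of the remainder. Let $\mathbb J$ be the law of the whole history. Under $\mathbb J$, the complete path is the killed walk from $o$.

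*The sampled walk.* Define $\widetilde{\mathbb J}$ in the same way, but multiply the law of each move by the density $e^{-\xi/r}/z(\chi)$. Within a stage, the factors $z$ cancel. A given sequence of moves with costs $\xi_0,\dots,\xi_{i-1}$, followed by a restart at $\chi_i$, has probability
$$
\frac{\nu_{U,x}(\text{these moves})}{z(\chi_0)}\,\exp\Big(-\frac1r\sum_{j=0}^{i-1}\xi_j-\frac1r\sum_{j=1}^{i-1}|\chi_j|\Big)\,\big(1-e^{-|\chi_i|/r}z(\chi_i)\big).
$$
This is exactly its probability in Algorithm 1. There, the budget covers all charges below $\chi_i$ and then runs out in its slab or in the gap above it. The divisor $z(\chi_0)$ is the probability that a draw is accepted. Likewise, a last stage with path $\omega$ has probability $\nu_{U,x}(\omega)e^{-\mathrm{var}_x(\omega)/r}/z(\chi_0)$ in both descriptions. So the path under $\widetilde{\mathbb J}$ has the law of $\widetilde Y$.

*Comparison.* The graph is finite, so the number of moves is bounded. For each move,
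$$
\log z(\chi)\le z(\chi)-1\le-\mathbb E\xi/r+\mathbb E\xi^2/(2r^2).
$$
Therefore
$$
\mathrm{KL}(\mathbb J\,\|\,\widetilde{\mathbb J})=\mathbb E_{\mathbb J}\sum_{\text{moves}}\Big(\frac\xi r+\log z(\chi)\Big)\le\frac1{2r^2}\,\mathbb E_{\mathbb J}\sum_{\text{moves}}\xi^2 .
$$

Each nonzero $\xi$ is the cost of a gap of the suffix that begins with the current stage. The steps counted in its duration lie in the piece of the path belonging to that stage. Within a stage, different gaps span disjoint intervals of levels. The durations therefore sum to at most $\zeta$.

By Lemma 5(a), $\sum\xi^2\le C\Lambda^4\zeta\le C\Lambda^5T$. Hence the relative entropy is at most $CT\log^5T/r^2=C\varepsilon^2/C_1^2$. Pinsker's inequality proves (b) when $C_1$ is large. ∎

### C.3 Remaining steps toward Theorem 3

**Accuracy.** In any stage, the path of length zero has probability at least $1/T$, so a draw is accepted with probability at least $1/T$. The variation of a kept piece is at most its budget. It therefore exceeds $R_0$ with probability at most $Te^{-R_0/r}=T^{-2}$.

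By Lemma 6(b), we can couple $\widetilde Y$ with the killed walk $Y$ so that each of the following events has probability at most $\varepsilon/8$:

1. $\widetilde Y\ne Y$.
2. $Y$ is killed before making $L$ steps. This has probability at most $L/T$.
3. $\Lambda>C\log T$. This has probability at most $1/T$.
4. One of the first $L+1$ kept pieces has variation above $R_0$. This has probability at most $(L+1)/T^2$.

Suppose that none of them occurs. The first $L+1$ nodes of $\widetilde Y$ lie in its first $L+1$ pieces. A node $y$ in such a piece with base $x$ has $\rho_x(y)\le R_0$. By Lemma 5(b), it also has
$$
\mathrm{dist}(x,y)\le R_0/2+2C\sqrt T\log T\le R_0
$$
when $C_1$ is large. So these nodes lie in $S^*$.

By Lemma 6(a), the trajectory of $A$ is $\widetilde Y$ stopped just before it leaves $S^*$. Its first $L$ steps thus agree with the true walk with probability at least $1-\varepsilon/2$. Averaging over $o\sim\mu$ gives the hypothesis of Lemma 1.

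**Size.** A ball of radius $R_0$ has at most $2\Delta^{R_0}$ nodes. By (3), at most $\kappa Te^{R_0}$ nodes have $\rho_x\le R_0$. Hence
$$
|S^*|\le(L+1)\min\{2\Delta^{R_0},\ \kappa Te^{R_0}\}.
$$
Since $R_0=\mathcal O\big(\varepsilon^{-3/2}\sqrt L\log^{7/2}(2L/\varepsilon)\big)$, the prefactors are absorbed into $R$. ∎

## References

1. W. Cong, M. Ramezani, M. Mahdavi. On the importance of sampling in training GCNs: tighter analysis and variance reduction. arXiv:2103.02696, 2021.
2. W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.
3. J. Chen, T. Ma, C. Xiao. FastGCN: fast learning with graph convolutional networks via importance sampling. ICLR, 2018.
4. D. Zou et al. Layer-dependent importance sampling for training deep and large graph convolutional networks. NeurIPS, 2019.
5. W.-L. Chiang et al. Cluster-GCN: an efficient algorithm for training deep and large graph convolutional networks. KDD, 2019.
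6. H. Zeng, H. Zhou, A. Srivastava, R. Kannan, V. Prasanna. GraphSAINT: graph sampling based inductive learning method. ICLR, 2020.
7. J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
8. M. Fey, J. E. Lenssen, F. Weichert, J. Leskovec. GNNAutoScale: scalable and expressive graph neural networks via historical embeddings. ICML, 2021.
9. Z. Shi, X. Liang, J. Wang. LMC: fast training of GNNs via subgraph-wise sampling with provable convergence. ICLR, 2023.
10. R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. ACM TKDD 16(5), 2022.
11. Y. Alimohammadi, L. Ruiz, A. Saberi. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953, 2023.
12. P. Diaconis, D. Freedman. De Finetti's theorem for Markov chains. Ann. Probab. 8, 1980.
13. R. Lyons. Random walks and percolation on trees. Ann. Probab. 18, 1990.
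14. I. Benjamini, O. Gurel-Gurevich, O. Schramm. Cutpoints and resistance of random walk paths. Ann. Probab. 39, 2011.
15. N. Halberstam, T. Hutchcroft. Most transient random walks have infinitely many cut times. arXiv:2203.01540, 2022.
16. T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math. 109, 1985.
17. C. Pearcy. An elementary proof of the power inequality for the numerical radius. Michigan Math. J. 13, 1966.
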